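# Which Classical Distributions Are Efficiently Verifiable? A Characterization and Infinitely-Often Logarithmic-Seed Generators from Exponentially Hard One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cavalar, Goldin, Gray, Hiroka, Hsieh and Morimae asked which distributions admit an efficient identity tester when the unknown source is itself efficient. For classically samplable targets, their results leave a gap between entropy $O(\log n)$ and entropy $n^{\Omega(1)}$. We close this gap, assuming one-way functions that are exponentially hard for circuits. A classically samplable distribution is efficiently verifiable if and only if, up to every inverse-polynomial error, it is supported on polynomially many points. In particular, no such distribution of entropy $\omega(\log n)$ is efficiently verifiable.

The main ingredient is a pseudorandom generator with linear seed length, built from an arbitrary exponentially hard one-way function. For some $\beta>0$ and every $\delta>0$, we construct a uniform generator with an $O(m)$-bit seed and running time $2^{\delta m}$ per output bit. For infinitely many $m$, it fools circuits of size $2^{\beta m}$ with error $2^{-\beta m}$. The best published seed length we know at this security level is $O(m^2)$, due to Haitner, Harnik and Reingold, whose generator runs in polynomial time and is secure at all large lengths. With the same running time and the same infinitely-often security, we also obtain almost-injective one-way functions and universal one-way hash functions of linear length.

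## 1 Introduction

An identity tester receives samples from an unknown source and decides whether they follow a known distribution $\mathcal D$. Against arbitrary sources the task is well understood. A domain of size $N$ requires about $\sqrt N$ samples in the worst case [BFF+01, Pan08], and the cost for an individual target is governed by how widely its mass is spread [VV17].

Cavalar, Goldin, Gray, Hiroka, Hsieh and Morimae [CGG+25] proposed to require soundness only against efficient sources. Polynomially many samples then always suffice, and the difficulty becomes computational. If infinitely-often one-way functions (OWFs) do not exist, every classically samplable target has an efficient tester. Since OWFs are believed to exist, the case of their main question that matters most is the following.

> *In a world with cryptography, which distributions can be verified efficiently?*

They give testers at entropy $O(\log n)$ and rule them out at entropy $n^{\Omega(1)}$. They expect the impossibility to extend down to entropy $\omega(\log n)$ under subexponentially secure OWFs [CGG+25, footnote 2].

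**The obstacle.** To fool a tester, one runs the sampler for $\mathcal D$ on pseudorandom coins whose seed is shorter than the entropy of $\mathcal D$. At entropy just above $\log n$, this calls for a seed of $O(\log n)$ bits. The generator must also be faster than the tester, because the tester is chosen after the time bound of the source.

Known constructions do not give both properties, even from exponential hardness. Nisan–Wigderson generators [NW94, IW97] have logarithmic seeds, but they are slower than the tests they fool. Cryptographic generators from an arbitrary exponentially hard OWF are fast, but security $2^{\Omega(m)}$ costs a seed of $O(m^2)$ bits [HHR06b]. This only reaches entropy $\omega(\log^2 n)$. The testing question thus leads to a basic question about cryptography.

> *Can an arbitrary exponentially hard OWF be turned into an exponentially secure generator with only a linear loss in length?*

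The testing problem also suggests where to find room. When $m=O(\log n)$, a polynomial-time source can afford time exponential in $m$, provided the exponent is much smaller than the security exponent. We show that this is enough for a positive answer at infinitely many lengths.

### 1.1 Our Results

An *exponentially hard OWF* is a polynomial-time function that, for some $\gamma>0$ and all large $m$, no circuit of size $2^{\gamma m}$ inverts on $m$-bit inputs with probability above $2^{-\gamma m}$. No regularity or other structure is assumed.

#### 1.1.1 Distribution Verification

Call $\mathcal D=\{\mathcal D_n\}$ *concentrated* if for every $c$ there is a $d$ such that, for all large $n$, the strings of probability below $n^{-d}$ have total mass at most $n^{-c}$.

**Theorem 1.1 (Restated in Theorem 6.3).** *Assume that exponentially hard OWFs exist. For every PPT-samplable $\mathcal D$, the following are equivalent.*

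1. *$\mathcal D$ is concentrated.*
2. *$\mathcal D$ is efficiently verifiable against efficient sources whose samples may be correlated.*
3. *$\mathcal D$ is efficiently verifiable against efficient sources whose samples are independent.*

A concentrated distribution can be verified even against unbounded sources. So, under the assumption, the promise that the source is efficient does not make a single additional classically samplable target testable in polynomial time.

The theorem gives the threshold $\omega(\log n)$ expected in [CGG+25], from exponential rather than subexponential hardness. The impossibility holds for non-uniform testers. It holds for quantum testers if the OWF is hard for quantum circuits.

#### 1.1.2 Pseudorandomness with Linear Seed Length

Say that a primitive is *$w$-secure* if circuits of size $2^w$ break it with probability, or advantage, at most $2^{-w}$.

**Theorem 1.2 (Restated in Corollary 5.2).** *Assume that exponentially hard OWFs exist. There are constants $K,\beta>0$ such that for every $\delta>0$ there are uniform constructions of*

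- *a pseudorandom generator,*
- *an almost-injective OWF, and*
- *a universal one-way hash function,*

*which are $\beta m$-secure for infinitely many $m$. Their seeds, inputs and keys have at most $Km$ bits, and they run in time $2^{\delta m}$ (per output bit, for the generator).*

At the polynomial scale, the construction gives a generator with a logarithmic seed whose running time does not grow with the size of the tests.

**Theorem 1.3 (Restated in Corollary 5.3).** *Assume that exponentially hard OWFs exist. There is a constant $a$ such that for every $b$ there is a uniform generator with seed length $O(\log n)$ and time $n^a$ per output bit that, for infinitely many $n$, fools circuits of size $n^b$ with error $n^{-b}$.*

Two restrictions should be kept in mind. First, the time in Theorem 1.2 is not polynomial in $m$. Second, security holds at infinitely many lengths. What we prove at *every* large length is that one of a constant number of candidates is secure (Theorem 5.1). Neither restriction affects Theorem 1.1.

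We also obtain a quantitative bound for uniformity testing.

**Corollary 1.4 (Restated in Corollary 6.5).** *Assume that exponentially hard OWFs exist. There is $\beta>0$ such that, for every $\delta>0$, testing uniformity on a domain of size $N$ against sources samplable in time $N^\delta$ requires circuits of size $N^\beta$ for infinitely many $N$.*

The generator of [HHR06b] gives the bound $2^{\Omega(\sqrt{\log N})}$ for this problem.

### 1.2 Technical Overview

Fix an OWF $f$ with hardness exponent $\gamma=2/r$, and let $N(x)=|f^{-1}(f(x))|$. It suffices to build an almost-injective OWF of linear length, since the other primitives then follow by standard arguments.

**Where the quadratic loss comes from.** To make $f$ injective on an $m$-bit input $x$, one appends a hash of $x$ with somewhat more than $\log N(x)$ bits. We call this hash a *hint*. Exponential hardness tolerates a hint that is too long by $m/r$ bits, so there are only $r$ relevant hint lengths. However, the right one depends on $x$ and may be hard to compute. A guess is right with constant probability, and reducing the error to $2^{-\Omega(m)}$ by repetition uses $\Theta(m)$ independent inputs.

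**Step 1: a long public key suffices.** Sort the inputs into $r$ levels according to $N(x)$. By the pigeonhole principle, there is a level such that the inputs at or above it have mass at least $2^{-s}$, while those strictly above it have mass at most $2^{-s'}$, with $s'\gg s$.

We fix the hint length for this level and iterate $f$ about $2^s$ times, rehashing after each step. The walk almost surely visits the chosen level, which makes it hard to invert. It almost surely avoids the higher levels, which keeps it nearly injective.

The hash functions form a public key of about $2^s$ bits. Generating them with a generator for bounded space, as in [HHR06a, YGLW15], brings back the quadratic seed. We instead observe that the reduction works for *every* key that passes one explicit statistical test. This test is uniform, although it takes exponential time. It remains to fool that single test with a short seed, in much less time than the test takes.

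**Step 2: a decoder gives a sieve.** Suppose a fast algorithm recovers $x$ from $f(x)$ and a $k$-bit hint with noticeable probability. Let $S$ be the set of inputs on which it does well. This set is dense, and we can recognize it by running the algorithm.

The key observation is that $S$ meets a typical fiber of $f$ in only about $2^{k-\gamma m}$ points. Otherwise we could invert $f$ by guessing the hint. Hence a hint of $k-m/r$ bits already makes $f$ almost injective on $S$. Restricting $f$ to $S$ gives a candidate generator with linear seed length, whose running time is polynomial in that of the decoder.

**Step 3: a failure gives a better decoder.** If the candidate does not fool our test, the Goldreich–Levin theorem turns the test into a decoder for hints of $k-m/r$ bits. We start from the trivial decoder with $k=m$. After $r$ failures we would invert $f$ with no hint, so one of the first $r$ candidates succeeds.

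Each round applies Step 1 at an input length much smaller than $m$. This keeps the exponential-time test far too weak to invert $f$ at length $m$. The successful candidate fools only one uniform test, but Step 1 upgrades this to security against all small circuits.

### 1.3 Related Works

**Generators from one-way functions.** Håstad, Impagliazzo, Levin and Luby [HILL99] built generators from arbitrary OWFs, and the use of hashed hints follows their work. The general seed length was later reduced to $\widetilde O(m^3)$ [HRV13, VZ12, MP23]. For exponentially hard functions, Holenstein [Hol06] obtained exponential security with seed length $O(m^5)$, and Haitner, Harnik and Reingold [HHR06b] reduced this to $O(m^2)$. These constructions run in polynomial time and are secure at all large lengths.

**The randomized iterate.** Step 1 is a form of the randomized iterate of Goldreich, Krawczyk and Luby [GKL93], developed further in [HHR06a]. Yu, Gu, Li and Weng [YGLW15] applied it to *weakly regular* functions, where one level has noticeable mass and the higher levels have negligible mass. The idea of walking until that level is visited is theirs. Constructions that save secret randomness by using public randomness appear in [DHR08]. Our main contribution is the removal of the long key in Steps 2 and 3.

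**Win-win arguments.** Turning the failure of a generator against a uniform test into a useful algorithm goes back to Impagliazzo and Wigderson [IW01]. Chen, Lu, Oliveira, Ren and Santhanam [CLO+23] iterate such an argument across several scales. In our iteration, the quantity that decreases is the hint length.

**Hashing.** Universal one-way hash functions were introduced by Naor and Yung [NY89] and built from arbitrary OWFs by Rompel [Rom90]. Our derivation from an almost-injective function adapts the argument of [NY89].

**Distribution testing.** We use the model of [CGG+25], along with its idea of running the target sampler on pseudorandom coins. Bun, Desai and Ferreira Pinto [BDF26] study a different relaxation, in which the distance is measured by bounded distinguishers.

### 1.4 Open Problems

Our proof does not identify the secure candidate at a given length. Can Theorem 1.2 be made to hold at all large lengths? We also do not know the weakest assumption under which Theorem 1.1 holds. Our argument needs a constant number of levels, and this is where exponential hardness enters.

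### 1.5 Paper Organization

Section 2 collects standard tools. Section 3 carries out Step 1, and Section 4 proves one round of Steps 2 and 3. Section 5 combines them. Section 6 contains the results on verification.

## 2 Preliminaries

### 2.1 Notations

Logarithms are in base 2. We write $\mathsf{SD}$ for statistical distance, $U_b$ for a uniform $b$-bit string, and PPT for probabilistic polynomial time. Circuits may be randomized, and their size counts their input wires. Algorithms receive the length parameter in unary, and time bounds need only hold at large lengths.

A *hash* from $a$ bits to $b$ bits is a uniformly random affine map over $\mathbb F_2$ whose linear part is a Toeplitz matrix. This family is pairwise independent, and a member is described by at most $a+2b$ bits.

A *linear parameter* is a fixed nonnegative rational multiple of $m$. When finitely many linear parameters are in use, $m$ ranges over the multiples of a constant that makes them all integers. If $v$ is a positive linear parameter, then any fixed polynomial in $m$ is eventually below $2^v$. We use this without comment.

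### 2.2 Cryptography

**Definition 2.1 (Exponentially Hard OWFs).** A polynomial-time function $f$ is *$\gamma$-hard* if, for all large $m$, every circuit $A$ of size $2^{\gamma m}$ satisfies
$$\Pr_{x\leftarrow\{0,1\}^m}\big[A(f(x))\in f^{-1}(f(x))\big]\le 2^{-\gamma m}.$$
It is an *exponentially hard OWF* if it is $\gamma$-hard for some $\gamma>0$.

We may assume that $f$ preserves length. Indeed, read a fixed-length encoding of $f(x)$ as a polynomial $P_x$ over $\mathbb F_{2^{4m}}$, and consider $(x,\alpha)\mapsto(\alpha,P_x(\alpha))$. For each $x$, the probability over $\alpha$ that some $x'$ with $f(x')\ne f(x)$ has $P_{x'}(\alpha)=P_x(\alpha)$ is at most $\mathrm{poly}(m)2^{-3m}$. So this map from $5m$ bits to $8m$ bits is exponentially hard. On inputs of length $m'$, use it with $m=\lfloor m'/8\rfloor$, ignore the unused input bits, and pad the output.

In Sections 3 to 5, **$f$ is length preserving and $(2/r)$-hard, where $r\ge2$ is an integer.**

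**Definition 2.2 (Concrete Security).**

- A function $F:\{0,1\}^a\to\{0,1\}^b$ is *$\eta$-injective* if $\Pr_x[|F^{-1}(F(x))|>1]\le\eta$. It is a *$w$-secure almost-injective OWF* if it is $2^{-w}$-injective and circuits of size $2^w$ recover a uniform $x$ from $F(x)$ with probability at most $2^{-w}$.
- A *generator* maps a seed deterministically to a stream of bits. It runs in *time $\tau$ per bit* if its first $\Lambda$ bits take time $\Lambda\tau$, for every $\Lambda$. It is *$w$-secure* if circuits of size $2^w$ distinguish its first $\lfloor2^w\rfloor$ bits from uniform with advantage at most $2^{-w}$.
- A keyed function is a *$w$-secure universal one-way hash function* (UOWHF) if it shortens its input by at least $w$ bits and the following holds for every fixed input. Given a uniform key, circuits of size $2^w$ find a different input with the same value with probability at most $2^{-w}$.

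**Lemma 2.3 (Goldreich–Levin [GL89]; see [Gol01, Section 2.5]).** *Let $(X,Z)$ be jointly distributed with $X\in\{0,1\}^a$, and let $B$ be an independent uniform $b\times a$ Toeplitz matrix, where $b\le a$. Suppose that a randomized test $T$ distinguishes $(Z,B,BX)$ from $(Z,B,U_b)$ with advantage at least $\eta$. Then a uniform algorithm with oracle $T$ recovers $X$ from $Z$ in time $\mathrm{poly}(a,|Z|,2^b,1/\eta)$, with probability at least $1/\mathrm{poly}(a,2^b,1/\eta)$.*

### 2.3 Derandomization

**Lemma 2.4 (Hitters [BGG93]; see [Gol11, Appendix C]).** *For $v\le m$, there is a deterministic algorithm running in time $\mathrm{poly}(m2^v)$ that maps a string $\sigma$ of $O(m)$ bits to $L=O(m2^v)$ points $z_1(\sigma),\dots,z_L(\sigma)\in\{0,1\}^m$. Every set of density at least $2^{-v-1}$ contains one of these points, except with probability $2^{-m}$ over $\sigma$. The implied constants are absolute.*

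By repeating points, we take $L$ to be a power of two.

**Lemma 2.5.** *If exponentially hard OWFs exist, then a deterministic polynomial-time algorithm, given a circuit and $1^q$, estimates the circuit's acceptance probability within $1/q$.*

*Proof.* Impagliazzo and Wigderson [IW97] prove the conclusion whenever some language in $\mathsf E$ needs circuits of size $2^{\Omega(n)}$ at all large lengths $n$. Parse an $n$-bit input as a string $y$ of length $\lfloor n/2\rfloor$, an index $i$, and padding. Accept if $y$ has a preimage under $f$ and the $i$th bit of the first one is 1. This language is in $\mathsf E$, and $\lfloor n/2\rfloor$ copies of a circuit for it invert $f$. ∎

### 2.4 Generators from Almost-Injective Functions

Let $F:\{0,1\}^a\to\{0,1\}^b$, and let $u\ge4$ be an integer with $2u<a$ and $a+b\le2^u$. The following construction is standard.

**$\mathsf{Gen}[F,u]$:**

1. The seed consists of $x\in\{0,1\}^a$, a hash $h$ from $b$ bits to $a-2u$ bits, and a $(2u+1)\times a$ Toeplitz matrix $B$.
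2. In each step, compute the $(a+1)$-bit string $(h(F(x)),Bx)$. Output its last bit, and replace $x$ by its first $a$ bits.

The seed has between $a$ and $5a+b$ bits. Each step costs one evaluation of $F$ plus $\mathrm{poly}(a+b)$ time. In particular, the factor $2^u$ appears only in the reduction, and not in the running time of the generator.

**Lemma 2.6.** *There are an absolute constant $c_0\ge1$ and a uniform probabilistic oracle algorithm $\mathsf{Rec}$, running in time $2^{c_0u}$, with the following property. Suppose that $F$ is $2^{-u}$-injective and that $T$ distinguishes the first $\lfloor2^{u/4}\rfloor$ bits of $\mathsf{Gen}[F,u]$ from uniform with advantage at least $2^{-u/4}$. Then*
$$\Pr_x\big[\mathsf{Rec}^{F,T}(F(x))=x\big]\ge2^{-c_0u}.$$

*Proof.* The hybrid argument over the steps, with a random index, distinguishes $(h,B,h(F(x)),Bx)$ from uniform with advantage at least $2^{-u/2}$.

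Condition on $x$ being the only preimage of $F(x)$. Then $F(x)$ is uniform on at least $2^{a-1}$ strings, so the leftover hash lemma [HILL99] makes $(h,h(F(x)))$ $2^{-u}$-close to uniform. Without the conditioning, the distance is at most $2^{1-u}$.

Hence the same test distinguishes $(h,B,h(F(x)),Bx)$ from $(h,B,h(F(x)),U_{2u+1})$ with advantage at least $2^{-u/2}-2^{1-u}\ge2^{-u}$. Apply Lemma 2.3 with $Z=F(x)$, letting the test choose $h$. ∎

## 3 Almost-Injective Functions with a Long Public Key

In this section we use $f$ on $\ell$-bit inputs, where $r$ divides $\ell$. Put $N(x)=|f^{-1}(f(x))|$ and
$$H_p=\{x\in\{0,1\}^\ell:\ N(x)\ge2^{p\ell/r}\},\qquad p=0,\dots,r.$$
Then $H_0=\{0,1\}^\ell$. For large $\ell$ we have $H_r=\emptyset$, since $f$ is not constant.

**Notations.** Fix $p\in\{0,\dots,r-1\}$ and positive linear parameters $\ell,s,s'$ with
$$4s\le s'\le \frac{\ell}{4r}.\tag{1}$$
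Let $\kappa=(p+1)\ell/r$ and $M=\ell2^s$.

**Construction.** A *key* $\pi$ consists of:

- hashes $g_1,\dots,g_M$ from $\ell$ bits to $\kappa$ bits;
- hashes $h_1,\dots,h_M$ from $\ell+\kappa$ bits to $\ell$ bits;
- a hash $\phi$ from $\ell$ bits to $s'$ bits.

For large $m$, a key has at most $2^{2s}$ bits. The *walk* of $x$ is given by
$$x_1=x,\qquad x_{t+1}=h_t\big(f(x_t),g_t(x_t)\big)\quad(1\le t\le M).$$
We define $\Phi_\pi(x)=(x_{M+1},\phi(x))$.

Call $x$ *bad for $\pi$* if none of $x_1,\dots,x_M$ lies in $H_p$, or if some $x'\ne x$ has $\Phi_\pi(x')=\Phi_\pi(x)$. Call $\pi$ *good* if at most a $2^{-s'/4}$ fraction of the inputs are bad for it. Exhaustive search decides whether a key is good in time $2^{2\ell}M\,\mathrm{poly}(\ell)\le2^{3\ell}$.

**Lemma 3.1.** *The following hold for all large $m$.*

1. *If $H_p$ has density at least $2^{-s}$ and $H_{p+1}$ has density at most $2^{-s'}$, then a uniform key is good with probability at least $1-2^{-s'/4}$.*
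2. *For every good key $\pi$, circuits of size $2^{s'}$ recover a uniform $x$ from $\Phi_\pi(x)$ with probability at most $2\cdot2^{-s'/4}$.*

*Proof of part 1.* For uniform $\pi$ and $x$, the points $x_1,\dots,x_M$ are independent and uniform. They all miss $H_p$ with probability at most $(1-2^{-s})^M\le\exp(-\ell)$. One of them lies in $H_{p+1}$ with probability at most $M2^{-s'}$.

Let $x'$ be a second, independent uniform input, with walk $(x'_t)$ under the same key. For all $t$ and all distinct $z,z'$,
$$\Pr[x_t=z,\ x'_t=z']\le2^{-2\ell}.\tag{2}$$
This is clear for $t=1$. For $t>1$, the event requires the two inputs of $h_{t-1}$ to differ, and then pairwise independence applies.

The walks *merge at step $t$* if $x_t\ne x'_t$ and $x_{t+1}=x'_{t+1}$. The pair $(g_t,h_t)$ is independent of $(x_t,x'_t)$. By (2), the probability that they merge at step $t$ while $x_t\notin H_{p+1}$ is at most
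$$\sum_{z\notin H_{p+1}}\ \sum_{z'\ne z}2^{-2\ell}\Big(\mathbf 1[f(z')=f(z)]\,2^{-\kappa}+2^{-\ell}\Big)\le2^{1-\ell}.$$
The inequality uses $N(z)<2^\kappa$ for $z\notin H_{p+1}$.

Count the inputs other than $x$ whose walk ends at $x_{M+1}$, and set the count to zero if $x_1,\dots,x_M$ meets $H_{p+1}$. Summing over $t$ and multiplying by $2^\ell$ shows that the expected count is at most $2M$. Each counted input agrees with $x$ under $\phi$ with probability $2^{-s'}$. Therefore
$$\Pr_{\pi,x}[x\text{ is bad for }\pi]\le\exp(-\ell)+3M2^{-s'}\le2^{-s'/2},$$
by (1). Markov's inequality completes the proof. ∎

*Proof of part 2.* Suppose $A$ has size $2^{s'}$ and succeeds with probability $q$. Since $\pi$ is good, there is a $t$ with
$$q_t:=\Pr_x\big[A(\Phi_\pi(x))=x\text{ and }x_t\in H_p\big]\ge\frac{q-2^{-s'/4}}{M}.$$
Consider the following inverter for $f$, with $\pi$ and $t$ hardwired.

**$\mathsf{Inv}(y)$:**

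1. Sample $\zeta\leftarrow\{0,1\}^\kappa$ and $\zeta'\leftarrow\{0,1\}^{s'}$.
2. Start a walk at position $t+1$ from the point $h_t(y,\zeta)$, and let $z$ be its endpoint.
3. Run $\hat x\leftarrow A(z,\zeta')$, and output the $t$th point of the walk of $\hat x$.

Its size is at most $2^{s'}+M\,\mathrm{poly}(\ell)\le2^{2\ell/r}$.

Fix $y$ and an input $x$ with $f(x_t)=y$. With probability $2^{-\kappa-s'}$ we have $\zeta=g_t(x_t)$ and $\zeta'=\phi(x)$, and then $A$ receives $\Phi_\pi(x)$. If $\hat x=x$, the inverter succeeds. These events are disjoint for different $x$. The challenge equals $y$ with probability $N(x_t)2^{-\ell}$, so the overall success probability is at least
$$\sum_x N(x_t)\,2^{-\ell}\,2^{-\kappa-s'}\Pr[A(\Phi_\pi(x))=x]\ \ge\ 2^{-\ell/r-s'}q_t.$$
By the hardness of $f$, this is at most $2^{-2\ell/r}$. Since $M\le2^{s'}$ and $\ell/r\ge4s'$,
$$q\le2^{-s'/4}+M2^{s'-\ell/r}\le2^{-s'/4}+2^{-2s'}\le2\cdot2^{-s'/4}.\qquad∎$$

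## 4 Generators for a Fixed Uniform Test

We now use $f$ on $m$-bit inputs.

**Definition 4.1 (Decoders).** A probabilistic algorithm $I$ is a *$(k,v)$-decoder at length $m$* if it runs in time $2^v$ and
$$\Pr\big[I(f(x),g,g(x))=x\big]\ge2^{-v},$$
where $x\leftarrow\{0,1\}^m$ and $g$ is a hash from $m$ bits to $k$ bits.

**Lemma 4.2.** *There is an integer $c\ge2$, depending only on $f$, for which the following holds. Let $k,v,u$ be positive linear parameters with*
$$\frac mr\le k\le m,\qquad cv\le u,\qquad cu\le\frac m{50r}.$$
*Let $I$ be a uniform probabilistic algorithm running in time $2^v$. Let $T$ be a uniform deterministic test on $\lfloor 2^{u/4}\rfloor$ bits running in time $2^u$. Then there are*

- *a uniform generator $W$, with seed length between $m$ and $cm$, running in time $2^{cv}$ per bit, and*
- *a uniform probabilistic algorithm $I'$ running in time $2^{cu}$,*

*with the following property. At every large length $m$ at which $I$ is a $(k,v)$-decoder, either $T$ distinguishes $W$ from uniform with advantage less than $2^{-u/4}$, or $I'$ is a $(k-m/r,\,cu)$-decoder.*

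*Proof of Lemma 4.2.*

**Notations.** Let $k'=k-m/r$. For $x\in\{0,1\}^m$, let $\theta(x)$ be the probability, over $g$ and the coins of $I$, that $I(f(x),g,g(x))=x$. This is the acceptance probability of a circuit of size $2^{O(v)}$ that we can build from $x$.

Use Lemma 2.5 to estimate $\theta(x)$ within $2^{-v}/8$, and let $S$ be the set of $x$ whose estimate is at least $3\cdot2^{-v}/8$. Membership in $S$ is decidable in deterministic time $2^{O(v)}$, and
$$\theta(x)\ge2^{-v-1}\ \Longrightarrow\ x\in S\ \Longrightarrow\ \theta(x)\ge2^{-v-2}.\tag{3}$$
Let $z_1(\sigma),\dots,z_L(\sigma)$ be the hitter of Lemma 2.4.

**Construction.** Define a function $F$ on triples $(x_0,\sigma,g')$, where $x_0\in\{0,1\}^m$ and $g'$ describes a hash from $m$ bits to $k'$ bits.

**$F(x_0,\sigma,g')$:**

1. Find the least $j$ such that $x:=x_0\oplus z_j(\sigma)$ lies in $S$.
2. If there is one, output $(\sigma,g',j,f(x),g'(x))$.
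3. Otherwise, output $(\sigma,g',0,x_0,0^{k'})$.

The input and output have $O(m)$ bits, and $F$ runs in time $2^{O(v)}$. The implied constants depend only on $f$. Set $W=\mathsf{Gen}[F,u]$.

**$I'(y,g',\zeta)$:**

1. Sample $\sigma$ and $j\in[L]$ uniformly.
2. Run $\mathsf{Rec}^{F,T}(\sigma,g',j,y,\zeta)$, and let $\hat x_0$ be the first component of its answer.
3. Output $\hat x_0\oplus z_j(\sigma)$.

For a large enough $c\ge c_0+2$, the stated bounds on seed length and running time hold.

**Analysis.** Fix a large $m$ at which $I$ is a $(k,v)$-decoder. We use two claims, whose proofs follow this one.

*Claim 4.3.* The function $F$ is $2^{-u}$-injective.

*Claim 4.4.* If $\mathsf{Rec}^{F,T}$ recovers a uniform input of $F$ with probability $q$, then $I'(f(x),g',g'(x))=x$ with probability at least $(q-2^{-m})/L$.

Suppose that $T$ has advantage at least $2^{-u/4}$ against $W$. By Claim 4.3 and Lemma 2.6, we have $q\ge2^{-c_0u}$. Since $L\le2^u$ and $c_0u\le m-1$, Claim 4.4 shows that $I'$ succeeds with probability at least $2^{-(c_0+2)u}\ge2^{-cu}$. So $I'$ is a $(k',cu)$-decoder. ∎

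*Proof of Claim 4.3.* Put $N_S(y)=|f^{-1}(y)\cap S|$. Consider the inverter that, on input $y$, samples a hash $g$ and a uniform $\zeta\in\{0,1\}^k$, and outputs $I(y,g,\zeta)$. It outputs each $x'\in f^{-1}(y)$ with probability at least $2^{-k}\theta(x')$. By (3), it inverts $y$ with probability at least $N_S(y)2^{-k-v-2}$. Its circuit size is at most $2^{3v}\le2^{2m/r}$, so the hardness of $f$ gives
$$\mathbb E_{x\leftarrow\{0,1\}^m}\big[N_S(f(x))\big]\le2^{k+v+2-2m/r}.\tag{4}$$

Say that $x$ has a *partner* if some $x'\in S\setminus\{x\}$ satisfies $f(x')=f(x)$ and $g'(x')=g'(x)$. By (4), for uniform $x$ and $g'$ this happens with probability at most
$$2^{-k'}\,2^{k+v+2-2m/r}=2^{v+2-m/r}.$$

Two distinct inputs with the same value under $F$ share $\sigma$, $g'$ and an index $j\ne0$. So if $(x_0,\sigma,g')$ is one of them, then $x_0\oplus z_j(\sigma)$ has a partner. For each fixed $j$, this point is uniform and independent of $g'$. A union bound over $j$ shows that $F$ is $L2^{v+2-m/r}$-injective. This quantity is at most $2^{-u}$, because $L\le2^u$ and $v\le u\le m/(50r)$. ∎

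*Proof of Claim 4.4.* The average of $\theta$ is at least $2^{-v}$. By (3), the set $S$ has density at least $2^{-v-1}$, and so does every shift of $S$. Hence step 3 of $F$ is reached with probability at most $2^{-m}$.

Fix $j$, and put $x_0=x\oplus z_j(\sigma)$ in the run of $I'$. Then $(x_0,\sigma,g')$ is a uniform input of $F$. If $F$ selects the index $j$ on this input, then the string given to $\mathsf{Rec}$ is exactly $F(x_0,\sigma,g')$. If $\mathsf{Rec}$ then succeeds, so does $I'$. The success probability of $I'$ is therefore at least
$$\frac1L\sum_{j=1}^L\Pr[F\text{ selects }j\text{ and }\mathsf{Rec}\text{ succeeds}]\ge\frac{q-2^{-m}}L.\qquad∎$$

## 5 Linear-Length Primitives from Exponentially Hard OWFs

### 5.1 Results

**Theorem 5.1.** *Let $f$ be an exponentially hard OWF. There are integers $R,K$, depending only on $f$, for which the following holds. Let $0<\delta_0<\dots<\delta_R\le1/K$ be rationals with $\delta_{j+1}\ge K^2\delta_j$. Then for each $j\in\{0,\dots,R-1\}$ there are a function $F_j$, a generator $G_j$ and a keyed function $\mathsf{Hash}_j$, all computed by uniform deterministic algorithms, such that for every large $m$:*

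- ***Efficiency:*** *For every $j$, their inputs, seeds and keys have at most $Km$ bits. They run in time $2^{K\delta_jm}$ (per bit, for $G_j$).*
- ***Security:*** *For some $j$, which may depend on $m$, all three are $(\delta_{j+1}m/K)$-secure, as an almost-injective OWF, a generator and a UOWHF respectively.*

*If $f$ is exponentially hard for quantum circuits, then security holds against quantum circuits.*

The gaps between consecutive $\delta_j$ may be as large as we like, while $R$ and $K$ stay fixed. Both corollaries come from this freedom.

**Corollary 5.2 (Restatement of Theorem 1.2).** *Assume that exponentially hard OWFs exist. There are $K,\beta>0$ such that for every $\delta>0$ there are a uniform almost-injective OWF, generator and UOWHF that are $\beta m$-secure for infinitely many $m$. Their inputs, seeds and keys have at most $Km$ bits, and they run in time $2^{\delta m}$ (per bit, for the generator).*

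*Proof.* Take $R,K$ from Theorem 5.1. Suppose that for every $\beta>0$ there is a value $\delta(\beta)>0$ for which the conclusion fails. Put $\delta_R=1/K$. For $j=R-1,\dots,0$, choose a positive rational
$$\delta_j\le\min\big\{\delta_{j+1}/K^2,\ \delta(\delta_{j+1}/K)/K\big\}.$$
In Theorem 5.1, some index $j$ is secure for infinitely many $m$. Its running time is at most $2^{\delta(\beta)m}$ for $\beta=\delta_{j+1}/K$. This contradicts the choice of $\delta(\beta)$. ∎

**Corollary 5.3 (Restatement of Theorem 1.3).** *Assume that exponentially hard OWFs exist, and let $\mathcal N\subseteq\mathbb N$ be infinite. There is an $a$ such that for every $b$ there is a uniform generator with seed length $O(\log n)$ and time $n^a$ per bit that is $(b\log n)$-secure for infinitely many $n\in\mathcal N$. The constant in the seed length may depend on $b$.*

*Proof.* Suppose that for every $a$ there is a value $b(a)$ for which no such generator exists. Choose integers $a_0=1$ and
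$$a_{j+1}\ge\max\{K^2a_j,\ K\cdot b(2Ka_j)\}.$$
Apply Theorem 5.1 with $\delta_j=a_j/(Ka_R)$, and use it at the lengths $m=Ka_R\lceil\log n\rceil$. Each $G_j$ has seed length $O(\log n)$ and runs in time $n^{2Ka_j}$ per bit. For some $j$ it is $(a_{j+1}/K)\log n$-secure for infinitely many $n\in\mathcal N$. This contradicts the choice of $b(2Ka_j)$. ∎

### 5.2 Proof of Theorem 5.1

**Notations.** Let $c$ be the constant of Lemma 4.2, let $R=r^2$, and let $K$ be sufficiently large in terms of $r,c,c_0$. Put $s_j=\delta_jm$, and define
$$\ell_i=4r\,s_{(i+1)r},\quad u_i=4\ell_i\quad(0\le i<r),\qquad v_i=16cr\,s_{ir},\quad k_i=m-\frac{im}r\quad(0\le i\le r).$$
We treat the values of $m$ for which all of these, and all $s_j$, are integers. Other lengths are rounded down, and the loss is absorbed in $K$.

By definition, $v_{i+1}=cu_i$. For $K\ge800cr^2$ we also have $cv_i\le u_i$ and $cu_i\le m/(50r)$. So Lemma 4.2 applies to $(k_i,v_i,u_i)$ for each $i<r$.

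Write each index $j<R$ as $j=ir+p$ with $0\le i,p<r$. A *$j$-key* is a key from Section 3 with level $p$ and
$$\ell=\ell_i,\qquad s=s_j,\qquad s'=s_{j+1}.$$
These parameters satisfy (1). A $j$-key has at most $2^{2s_j}\le2^{\ell_i}=2^{u_i/4}$ bits.

**The tests.** For $i<r$, define a test on $2^{u_i/4}$ bits.

**$T_i$:**

1. Compute the densities of the sets $H_0,\dots,H_r$ at length $\ell_i$.
2. Let $p(i)$ be the largest $p$ for which $H_p$ has density at least $2^{-s_{ir+p}}$.
3. Read an $(ir+p(i))$-key from the beginning of the input, and accept if it is good.

Since $H_0$ is the whole cube and $H_r$ is empty, we have $0\le p(i)<r$. The test is uniform and runs in time $2^{4\ell_i}=2^{u_i}$. By the maximality of $p(i)$, the hypothesis of Lemma 3.1(1) holds. So, for $j=ir+p(i)$,
$$\Pr[T_i\text{ accepts a uniform string}]\ge1-2^{-s_{j+1}/4}.\tag{5}$$

**Construction.** Let $I_0(y,g,\zeta)$ use Gaussian elimination to output a canonical solution of $g(x)=\zeta$. For a hash from $m$ bits to $m$ bits, the kernel of the linear part has expected size at most 2. The success probability of $I_0$ is the expected reciprocal of this size, which is at least $1/2$ by convexity. So $I_0$ is a $(k_0,v_0)$-decoder at all large lengths.

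For $i=0,\dots,r-1$, apply Lemma 4.2 to $I_i$ and $T_i$. Call the resulting generator $W_i$ and the resulting algorithm $I_{i+1}$. This is a finite recursion that does not depend on $m$, so all these algorithms are uniform.

For $j=ir+p$ and a seed $\rho$ of $W_i$, let $\pi_j(\rho)$ be the $j$-key at the beginning of the stream $W_i(\rho)$. Define
$$F_j(\rho,x)=\big(\rho,\ \Phi_{\pi_j(\rho)}(x)\big),\qquad x\in\{0,1\}^{\ell_i}.$$

**Efficiency.** The input length $a$ and the output length $b$ of $F_j$ lie between $m$ and $(c+2)m$. An evaluation needs at most $2^{2s_j}$ bits of $W_i$, each costing time $2^{cv_i}$. Since $v_i\le16cr\,s_j$, the total time is at most $2^{K_1s_j}$, where $K_1=16c^2r+3$.

**Security of $F_j$.** Fix a large $m$. A $(0,v_r)$-decoder would give a circuit of size $2^{3v_r}$ that inverts $f$ with probability $2^{-v_r}$. This is impossible, because $v_r\le m/(50r)$. Hence there is an $i<r$ such that $I_i$ is a $(k_i,v_i)$-decoder at length $m$ and $I_{i+1}$ is not a $(k_{i+1},v_{i+1})$-decoder at length $m$. By Lemma 4.2, $T_i$ has advantage less than $2^{-\ell_i}$ against $W_i$.

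Let $j=ir+p(i)$ and $\eta=2^{-s_{j+1}/4}$. By (5), the key $\pi_j(\rho)$ fails to be good with probability at most $\eta+2^{-\ell_i}\le2\eta$. Since $F_j$ outputs $\rho$, it is $3\eta$-injective.

Now consider a circuit of size $2^{s_{j+1}}$ that tries to recover the input of $F_j$. For each $\rho$ that gives a good key, we hardwire $\rho$ and apply Lemma 3.1(2). This bounds the total success probability by $4\eta$. Hence $F_j$ is $w$-secure for $w=s_{j+1}/8$.

The next two constructions are made for every index $j$, with $w=s_{j+1}/8$. We analyze them for the index just found. Since $K$ is large, $F_j$ has circuits of size $2^{3K_1s_j}\le2^{w/4}$.

**The generator.** Let $u=\lfloor w/(8c_0)\rfloor$ and $G_j=\mathsf{Gen}[F_j,u]$. Suppose $G_j$ is not $(u/4)$-secure. Then Lemma 2.6 gives a circuit of size
$$2^{3c_0u}\big(2^{u/4}+2^{w/4}\big)\le2^w$$
that recovers the input of $F_j$ with probability at least $2^{-c_0u}>2^{-w}$. This is a contradiction.

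**The hash function.** Let $\Delta=\lfloor w/4\rfloor$. A key consists of $z\in\{0,1\}^a$ and a hash $h$ from $b$ bits to $a-\Delta$ bits. Define
$$\mathsf{Hash}_j\big((z,h),\xi\big)=h\big(F_j(\xi\oplus z)\big).$$

Suppose a circuit of size $2^\Delta$ finds a collision with a fixed target with probability $q$. Shifting by $z$ gives a circuit $A$ that receives a uniform $X\in\{0,1\}^a$ and a hash $h$. With probability at least $q-2^{-w}$, it outputs an $X'$ such that
$$F_j(X')\ne F_j(X)\quad\text{and}\quad h(F_j(X'))=h(F_j(X)).$$

Given $y=F_j(X^*)$, we recover $X^*$ as follows. Sample a uniform $X$, and abort if $F_j(X)=y$. Otherwise, sample $h$ uniformly subject to the linear condition $h(y)=h(F_j(X))$, and output $A(X,h)$. The condition has probability exactly $2^{\Delta-a}$, so the success probability is
$$\sum_{X^*}2^{-a}\,2^{a-\Delta}\Pr_{X,h}\Big[A(X,h)=X^*,\ F_j(X^*)\ne F_j(X),\ h(F_j(X^*))=h(F_j(X))\Big]\ge2^{-\Delta}(q-2^{-w}).$$
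This procedure has size at most $2^w$. Hence $q\le2^{\Delta-w}+2^{-w}\le2^{-\Delta}$, and $\mathsf{Hash}_j$ is $\Delta$-secure.

For large $K$, each of $w$, $u/4$ and $\Delta$ is at least $\delta_{j+1}m/K$, and the stated bounds on length and time hold.

**Quantum adversaries.** The algorithms $I_i$, $W_i$ and $T_i$ are classical, and their analysis is unchanged. An adversary enters only in Lemma 3.1(2) and in the last two reductions. Each of these runs it as a randomized black box on classical inputs, so each applies equally to a quantum circuit. ∎

## 6 Distribution Verification

### 6.1 Definitions

Let $\mathcal D$ be a PPT sampler whose output $\mathcal D_n$ on input $1^n$ has a fixed polynomial length. The following notions are from [CGG+25, Definitions 4.1 and 4.2], with inverse-polynomial distance and classical sources.

**Definition 6.1 (Selective Verification).** $\mathcal D$ is *selectively verifiable* if for every polynomial $t$ and every $c>0$ there are a polynomial $s$ and a PPT algorithm $\mathsf{Ver}$ with these properties.

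- **Correctness:** For all large $n$, $\mathsf{Ver}$ accepts $s(n)$ independent samples of $\mathcal D_n$ with probability at least $1-n^{-c}$.
- **Selective soundness:** Let $\mathcal A$ be a uniform probabilistic sampler running in time $t$. For all large $n$ with $\mathsf{SD}(\mathcal A_n,\mathcal D_n)\ge n^{-c}$, $\mathsf{Ver}$ accepts $s(n)$ independent samples of $\mathcal A_n$ with probability at most $n^{-c}$.

**Definition 6.2 (Adaptive Verification).** $\mathcal D$ is *adaptively verifiable* if the same holds with the following soundness condition.

- **Adaptive soundness:** Let $\mathcal A$ be a uniform probabilistic algorithm that outputs a tuple $(x_1,\dots,x_{s(n)})$ in time $t(n)s(n)$. Let $\mathsf{Marginal}_n$ be the distribution of $x_i$ for a uniform index $i$. For all large $n$, $\mathsf{Ver}$ accepts the tuple with probability at most $1-\mathsf{SD}(\mathsf{Marginal}_n,\mathcal D_n)+n^{-c}$.

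We have fixed two conventions. The time of a source is counted per sample, and the distance promise is imposed separately at each length. Corollary 6.4 does not depend on the second convention.

Put
$$\lambda_d(n)=\Pr_{x\leftarrow\mathcal D_n}\big[\mathcal D_n(x)<n^{-d}\big].$$
Thus $\mathcal D$ is *concentrated* if for every $c$ there is a $d$ with $\lambda_d(n)\le n^{-c}$ for all large $n$.

### 6.2 The Characterization

**Theorem 6.3 (Restatement of Theorem 1.1).** *Assume that exponentially hard OWFs exist. For every PPT sampler $\mathcal D$, the following are equivalent.*

1. *$\mathcal D$ is concentrated.*
2. *$\mathcal D$ is adaptively verifiable.*
3. *$\mathcal D$ is selectively verifiable.*

*The implication $1\Rightarrow2$ is unconditional and holds against unbounded sources. The implication $3\Rightarrow1$ holds even if $\mathsf{Ver}$ is a family of polynomial-size circuits. These may be quantum circuits if the OWF is exponentially hard for quantum circuits.*

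*Proof.* The first two implications are variants of [CGG+25, Proposition 4.9 and Lemma 4.4]. We take $c$ and $d$ to be integers.

**Condition 1 implies condition 2.** Let $\eta=n^{-c-1}$, and choose $d$ with $\lambda_d(n)\le\eta$ for large $n$. Put $s=n^{d+1}/\eta^2$.

**$\mathsf{Ver}(x_1,\dots,x_s)$:**

1. Let $\widehat A$ be the empirical distribution of the input.
2. Draw $s$ fresh samples of $\mathcal D_n$, and let $\widehat D$ be their empirical distribution.
3. Accept if $\mathsf{SD}(\widehat A,\widehat D)\le6\eta$.

At most $n^d$ strings have probability at least $n^{-d}$. Bounding the variance of each frequency and using Cauchy–Schwarz gives
$$\mathbb E\,\mathsf{SD}(\widehat D,\mathcal D_n)\le\tfrac12\sqrt{n^d/s}+\eta\le2\eta.$$
By McDiarmid's inequality, $\mathsf{SD}(\widehat D,\mathcal D_n)\le3\eta$ except with probability $\exp(-2n)$. For honest samples the same holds for $\widehat A$, which proves correctness.

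For any source, $\mathsf{Marginal}_n=\mathbb E\,\widehat A$. Let $P$ be the probability that $\mathsf{SD}(\widehat A,\mathcal D_n)\le9\eta$. By convexity,
$$\mathsf{SD}(\mathsf{Marginal}_n,\mathcal D_n)\le9\eta+1-P.$$
The verifier accepts with probability at most $P+\exp(-2n)$, which proves adaptive soundness.

**Condition 2 implies condition 3.** Take an adaptive verifier for time $n\,t(n)$ and constant $c+1$. It accepts honest samples with probability at least $1-n^{-c-1}$. It accepts independent samples from a time-$t$ source at distance at least $n^{-c}$ with probability at most $1-n^{-c}+n^{-c-1}$. Run it on $n^{2c+1}$ disjoint batches, and accept if at least a $1-n^{-c}/2$ fraction of the runs accept. Hoeffding's inequality makes both errors exponentially small.

**Condition 3 implies condition 1.** Suppose that $\mathcal D$ is not concentrated. Then there are a constant $c$ and lengths $n_1<n_2<\cdots$ with $\lambda_d(n_d)>n_d^{-c}$ for every $d$. Let $\mathcal N=\{n_1,n_2,\dots\}$.

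Fix any constant $C$. At $n=n_d$, a set of $n^C$ strings covers at most $n^{C-d}$ of the mass counted by $\lambda_d(n)$. So, for all large $n\in\mathcal N$, every distribution $\mathcal Q$ supported on at most $n^C$ strings satisfies
$$\mathsf{SD}(\mathcal Q,\mathcal D_n)\ge n^{-c}-n^{C-d}\ge n^{-c-1}.\tag{6}$$

Let $a$ be the constant that Corollary 5.3 gives for $\mathcal N$. Let the polynomial $q$ bound the running time of $\mathcal D$, and put $t(n)=n^{a+1}q(n)$. Suppose that $\mathsf{Ver}$ is a selective verifier for $t$ and $c+1$, and that it uses $s(n)$ samples.

Choose $b$ so that $n^b$ eventually exceeds both $3s(n)$ and the size of a circuit that runs $\mathcal D$ once and $\mathsf{Ver}$ once. Let $G$ be the generator that Corollary 5.3 gives for $b$.

**$\mathcal A(1^n)$:**

1. Sample a seed $\rho$ for $G$.
2. Run $\mathcal D(1^n)$ with the first $q(n)$ bits of $G(\rho)$ as its coins.

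This source is uniform. It runs in time $t$, because $a$ does not depend on $b$. Its seed has $O(\log n)$ bits, so (6) applies to $\mathcal A_n$ for all large $n\in\mathcal N$.

For infinitely many $n\in\mathcal N$, the generator is $(b\log n)$-secure. At these lengths, replace the samples of $\mathcal D_n$ by samples of $\mathcal A_n$ one at a time, hardwiring the other samples. The acceptance probability changes by at most $s(n)n^{-b}\le1/3$ in total. So $\mathsf{Ver}$ accepts samples of $\mathcal A_n$ with probability at least $2/3-n^{-c-1}$, which contradicts selective soundness.

The argument uses $\mathsf{Ver}$ only as a circuit. The quantum case follows from the last statement of Theorem 5.1. ∎

### 6.3 Consequences

**Corollary 6.4.** *Assume that exponentially hard OWFs exist. No PPT sampler with Shannon entropy $H(\mathcal D_n)=\omega(\log n)$ is selectively verifiable. Moreover, the source that fools the verifier is inverse-polynomially far from $\mathcal D_n$ at all large lengths.*

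*Proof.* Let the polynomial $q$ bound the output length. For every $d$,
$$H(\mathcal D_n)\le1+d\log n+\lambda_d(n)\,q(n).$$
Hence, for every $d$, we have $\lambda_d(n)\ge1/q(n)$ for all large $n$. So (6) holds with $\mathcal N=\mathbb N$ and a suitable $c$, and the last part of the proof above applies. ∎

*Remark.* At inverse-polynomial distance, Shannon entropy alone does not determine verifiability. Consider the sampler that outputs a uniform $n$-bit string with probability $1/n$, and $0^n$ otherwise. It has constant entropy, but it is not concentrated. This is consistent with the low-entropy tester of [CGG+25, Proposition 4.9], whose soundness bound has constant slack.

**Corollary 6.5 (Restatement of Corollary 1.4).** *Assume that exponentially hard OWFs exist. There is $\beta>0$ such that for every $\delta>0$ there is a uniform sampler $\mathcal A$ over $\{0,1\}^n$, running in time $2^{\delta n}$ and supported on at most $2^{n/2}$ strings, with the following property. For infinitely many $n$, no circuit of size $2^{\beta n}$ distinguishes independent samples of $\mathcal A_n$ from independent uniform strings with advantage above $2^{-\beta n}$.*

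*Proof.* Let $K$ and $\beta_0$ be the constants of Corollary 5.2, and let $G$ be its generator for $\delta$. The sampler outputs the first $n$ bits of $G$ at length $m=\lfloor n/(2K)\rfloor$. Its seed has at most $n/2$ bits, and its time is at most $n2^{\delta m}\le2^{\delta n}$.

Let $n=2Km$, where $G$ is $\beta_0m$-secure. A circuit of size $2^{\beta_0m/2}$ reads at most that many samples. By the hybrid argument, its advantage is at most $2^{-\beta_0m/2}$. Take $\beta=\beta_0/(4K)$. ∎
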